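# Fast Rates for Empirical Markov Decision Processes at Almost Every Price, with Applications to Multiperiod Inventory Models

Claude

*Autonomous unpublished manuscript*

We study the policy obtained by solving a finite-horizon Markov decision process after each unknown disturbance distribution is replaced by the empirical distribution of $n$ records. Distribution-free bounds on its excess cost are of order $n^{-1/2}$, and that order is minimax optimal. We show that it is nevertheless exceptional. For submodular decision processes, under every disturbance distribution with finite mean and at almost every value of a scalar price, the excess cost is of order $1/n$. The guarantees are relative and nonasymptotic, and they need no density, margin, or strong convexity condition. For the classical $\tau$-period inventory model the price is the critical ratio. Averaged over that ratio, the relative excess cost is at most $6\tau/(n+1)$. When demand is at most $\beta$, the averaged excess cost per period is at most $800\beta/n$ for every horizon. No method can improve either bound by more than a constant factor. We also obtain the rate $1/n$, at almost every cost vector, for capacitated serial systems and for lost-sales systems with lead times.

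*Subject classifications:* dynamic programming: Markov; inventory/production: stochastic; statistics: nonparametric.

## 1. Introduction

This article concerns Markov decision processes (MDPs) whose costs and system equations are known but whose disturbance distributions must be learned from data. The empirical method substitutes the empirical distribution of each period's records and runs backward induction. We ask how much the resulting policy really loses.

Our starting point is a puzzle in Cooper and Rangarajan (2012). For a five-period inventory problem, their guarantee calls for about $10^9$ records to certify an accuracy that their experiments reach with 20 records per period. They also found that demand variability had no systematic effect on performance. In fact, their Table 2 shows a sharper regularity. It covers seven demand models and three sample sizes, and in all 21 cases the mean relative excess cost lies between $1.16/n$ and $1.80/n$.

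Later work has not accounted for this. Levi et al. (2007) and Cheung and Simchi-Levi (2019) give distribution-free relative guarantees of order $n^{-1/2}$. For bounded demand, Xie et al. (2026) prove that the excess cost per period is $O(n^{-1/2})$ uniformly in the horizon. Han et al. (2026) bound it, to leading order, by a multiple of the Kolmogorov distance between the true and estimated distributions. They and Qin et al. (2026) prove lower bounds of order $n^{-1/2}$. The faster rates that we know of restrict the demand distribution, through a density bound, a separation condition, or an increasing failure rate (Besbes and Muharremoglu 2013, Lin et al. 2022, Chen and Ma 2024, Zhang et al. 2025).

The lower bounds choose the demand distribution to match the cost parameters. We prove that such matching is necessary: no sequence of distributions is difficult for more than a small set of costs.

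The main step shows that optimizing under wrong distributions is equivalent to optimizing under the right ones with slightly wrong marginal costs. In a submodular MDP, the resulting decisions are trapped between the true optimal decisions at two nearby prices. The excess cost is therefore controlled by the curvature of the optimal cost as a function of the price. A nonnegative concave function has only limited total curvature, and this yields our general guarantees. A bound that is uniform in the horizon needs a separate argument, based on how long a marginal unit stays in stock.

Several ingredients have precedents. With one period, the newsvendor cost integrated over the critical ratio is half the continuous ranked probability score (Gneiting and Ranjan 2011), and sampling inflates that score by exactly the factor $1+1/n$ (Ferro et al. 2008). Our results extend this fact to sequential decisions. The lattice comparison is in the style of Topkis (1998), and Bach (2013) surveys the related link between parametric submodular and strongly convex minimization. Kalai and Vempala (2005) use random linear costs to stabilize minimizers, and Rubinstein and Zhao (2021) average over one parameter to escape a worst-case bound. Theorem 2 uses leave-one-out stability, as in Bousquet and Elisseeff (2002). Marginal-cost recursions appear in Levi et al. (2007) and Han et al. (2026), single-unit arguments in Muharremoglu and Tsitsiklis (2008), and the lattice structure of lost-sales systems in Zipkin (2008).

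The contributions are as follows. (1) We bound the effect of any model error by the curvature of the optimal cost, and deduce distribution-free $1/n$ guarantees at almost every price. (2) We prove an averaged $1/n$ guarantee for disturbances of any dimension. (3) For the classical inventory model, we find the optimal joint dependence on $n$ and $\tau$ of the averaged relative and absolute errors. (4) We obtain fast rates for systems whose optimal policies have no known simple form.

The model is in §2 and the method in §3. General guarantees follow in §4 and inventory results in §5. We return to the published experiments in §6 and conclude in §7. All proofs are in §§S-1 and S-2.

## 2. Submodular Markov Decision Processes

In period $t=1,\dots,\tau$, a decision $y_t$ is chosen from a sublattice $\mathscr Y_t$ of $\mathbb R^d$, and then a disturbance $Z_t$ is observed. The disturbances are independent and take values in a given subset of a Euclidean space. The law of $Z_t$ is $F_t$. Every disturbance law considered below has finite mean.

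For a *price* $\lambda\in[0,1]$, the total cost along a path is

$$C^\lambda=c_0(y_1)+\sum_{t=1}^\tau\Big[c_t(y_t,y_{t+1},z_t)+\lambda\big(a_t(z_t)-w_t\cdot y_t\big)\Big].\tag{1}$$

Here each $w_t$ has positive coordinates, and $\mathscr Y_{\tau+1}$ is a single point. The functions $c_t$ may equal $+\infty$. In this way they encode the initial state, the system equations, and the action constraints. With $U_{\tau+1}=0$, the optimality equations are

$$V_t(y,z)=\min_{y'}\{c_t(y,y',z)+U_{t+1}(y')\},\qquad U_t(y)=\int\big[V_t(y,z)+\lambda(a_t(z)-w_t\cdot y)\big]\,dF_t(z).\tag{2}$$

The optimal expected cost is $v(\lambda)=\min_y\{c_0(y)+U_1(y)\}$. We assume the following throughout.

**(A1)** The functions $c_0$ and $c_t(\cdot,\cdot,z)$ are submodular. That is, each satisfies $c(p\wedge p')+c(p\vee p')\le c(p)+c(p')$, where $\wedge$ and $\vee$ act coordinatewise.

**(A2)** $C^\lambda\ge0$ for all $\lambda\in[0,1]$.

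**(A3)** For $\lambda\in(0,1)$ and any disturbance laws, the minima above are attained by measurable rules. These rules, the functions $V_t$ and $a_t$, and the finite values of $c_t$ grow at most linearly.

Ties may be broken in any way that is consistent with (A3) and measurable in the price and the data.

The function $v$ is a minimum of affine functions of $\lambda$, so it is concave. Let $\mu=-v''$ be its *curvature measure* on $(0,1)$. Thus $\mu[a,b]=v'(a-)-v'(b+)$.

## 3. The Empirical Approach

Given other laws $G=(G_1,\dots,G_\tau)$, solve (2) with $G_t$ in place of $F_t$, and apply the resulting rules to the true system. Let $\Delta(\lambda,G)$ be their true expected cost minus $v(\lambda)$.

The data for period $t$ are $n_t$ independent draws from $F_t$, and the whole data set is independent of $(Z_1,\dots,Z_\tau)$. Write $\hat F_t$ for the empirical distribution. The empirical method takes $G=\hat F$. It is run at the actual price, with no perturbation or regularization. Other prices enter only the analysis.

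For $\kappa\ge2$, let $I_\kappa=[1/\kappa,1-1/\kappa]$. For real disturbances, let $\|F-G\|=\max_t\sup_z|F_t(z)-G_t(z)|$.

## 4. Performance Guarantees

Both theorems impose a condition on the marginal costs

$$z\longmapsto V_t(y',z)-V_t(y,z),\qquad y\le y'\text{ in }\mathscr Y_t.\tag{3}$$

The condition must hold for every $t$, every $\lambda\in(0,1)$, and all disturbance laws. It is therefore a property of the system and places no restriction on $F$. We verify it for inventory models in §5.

**Theorem 1.** *Suppose the disturbances are real and the function (3) has total variation at most $\zeta\,w_t\cdot(y'-y)$. For any $G$, put $\gamma=\zeta\|F-G\|$.*

1. *If $\gamma<\min\{\lambda,1-\lambda\}$, then*
$$\Delta(\lambda,G)\le\gamma\,\mu[\lambda-\gamma,\lambda+\gamma].\tag{4}$$

2. *Fix $\kappa\ge2$ and $\alpha\in(0,1]$. There is a set $\Lambda$ of Lebesgue measure at most $\alpha$, not depending on $G$, such that*
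$$\Delta(\lambda,G)\le\frac{8\kappa^2\zeta^2}{\alpha}\,\|F-G\|^2\,v(\lambda)\tag{5}$$
*whenever $\lambda\in I_\kappa\setminus\Lambda$ and $\gamma\le1/(2\kappa)$. Hence, if $\epsilon,\delta\in(0,1)$ and*
$$n_t\ge\frac{4\kappa^2\zeta^2}{\alpha\epsilon}\log\frac{2\tau}{\delta}\quad\text{for all }t,$$
*then $\mathbb P\big[\Delta(\lambda,\hat F)\le\epsilon\,v(\lambda)\text{ for all }\lambda\in I_\kappa\setminus\Lambda\big]\ge1-\delta$.*

3. *Let $n=\min_tn_t\to\infty$ and $s\in(0,1]$. Outside a set of prices of $s$-dimensional Hausdorff measure zero, $\Delta(\lambda,\hat F)=O_{\mathbb P}(n^{-(1+s)/2})$. In particular, $\Delta(\lambda,\hat F)=O_{\mathbb P}(1/n)$ for almost every $\lambda$.*

The sample size in part 2 is proportional to $1/\epsilon$ rather than $1/\epsilon^2$. The unknown distributions determine where $\Lambda$ lies, but they do not enter the bound on its measure. As in Cooper and Rangarajan (2012), records from different periods may be arbitrarily dependent. Because $G$ is arbitrary, (5) also covers fitted parametric models: at most prices, a small specification error has only a second-order cost.

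The next result allows vector disturbances. It needs only a bound on the oscillation of (3), meaning the supremum minus the infimum.

**Theorem 2.** *Suppose the function (3) has oscillation at most $\zeta\,w_t\cdot(y'-y)$. Suppose also that, for every price and disturbance path, the costs of two feasible decision paths differ by at most $\rho\sum_tw_t\cdot|y_t-y'_t|$. Let there be $n$ records per period, independent across periods, with $n+1\ge2\kappa\zeta$. Then*

$$\int_{I_\kappa}\mathbb E\,\Delta(\lambda,\hat F)\,d\lambda\le\frac{4\kappa^2\rho\zeta}{n+1}\,\min_{\lambda\in I_\kappa}v(\lambda).\tag{6}$$

No covering number or dimension appears in (6), except through $\rho$ and $\zeta$.

Submodularity cannot simply be replaced by convexity. Take one period, decisions $(p,1-p)$ with $p\in[0,1]$, weights $w=(1,1)$, $a=1$, and cost $|p-Z|$. The price then has no effect. If $Z$ is Bernoulli with mean $1/2+n^{-1/2}$, the expected excess cost has order $n^{-1/2}$ at every price.

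## 5. Application to Multiperiod Inventory Models

Consider one location with zero lead time and nonnegative demands $Z_t$. The inventory level $x_t$ is raised to $y_t\in[x_t,x_t+\bar q_t]$, where the capacity $\bar q_t$ may be infinite. Then $x_{t+1}=\phi(y_t-Z_t)$, where $\phi(u)=u$ for backorders and $\phi(u)=u^+$ for lost sales. The period's cost is $b(Z_t-y_t)^++h(y_t-Z_t)^+$.

Scale the costs so that $b+h=1$, and let $\lambda=b$ be the critical ratio. The period's cost equals $(y_t-Z_t)^++\lambda(Z_t-y_t)$, which has the form (1).

**Lemma 1.** *This model satisfies (A1)–(A3) and the conditions on the system in Theorems 1 and 2, with $w_t=1$, $\zeta=\tau$, and $\rho=1$.*

The inventory structure gives stronger conclusions.

**Theorem 3.** *Let there be $n$ records per period, independent across periods.*

1. *Let $\gamma=\tau/(n+1)<1/4$. For any capacities, initial inventory, and demand distributions with finite means,*
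$$\int_{2\gamma}^{1-2\gamma}\mathbb E\,\Delta(\lambda,\hat F)\,d\lambda\le\frac{6\tau}{n+1}\int_0^1v(\lambda)\,d\lambda.\tag{7}$$

2. *Suppose orders are uncapacitated, demands lie in $[0,\beta]$, and the empirical policy is taken in base-stock form. Then, for all $n$ and $\tau$,*
$$\frac1\tau\int_0^1\mathbb E\Big[\sup_{x_1}\Delta(\lambda,\hat F)\Big]\,d\lambda\le\frac{800\,\beta}{n}.\tag{8}$$

For comparison, take $\beta=1$ and a target $\epsilon$ for the total excess cost. Qin et al. (2026) show that $\Theta(\tau^3/\epsilon^2)$ records in all are needed in the worst case. By (8) and Markov's inequality, $O(\tau^2/(\alpha\epsilon))$ records achieve the target in expectation, outside a set of critical ratios of measure $\alpha$. This set may depend on the sample size.

Both parts have the best possible order. Below, a *method* is any possibly randomized map from the price and the data to a feasible policy, and $\Delta(\lambda)$ is its excess cost.

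**Theorem 4.** *Consider the uncapacitated model with $x_1=0$. For every $n$, $\tau$, and method, the following hold.*

1. *Some demand distributions on $\{0,1\}$ have $v\le1$ and*
$$\int_{1/2}^{5/8}\mathbb E\,\Delta(\lambda)\,d\lambda\ge\frac{\min\{1,\tau/n\}}{2048}.$$

2. *Some demand distributions on $\{0,\beta\}$ have*
$$\frac1\tau\int_{1/2}^{5/8}\mathbb E\,\Delta(\lambda)\,d\lambda\ge\frac{\beta}{4096\,n}.$$

We turn to serial systems with stages $1,\dots,m$ and a given initial state. Stage 1 serves demand, with either backorders or lost sales. Each period, stock may move one stage downstream, subject to capacities, and stage $m$ orders from outside. Some transfers may be automatic, which models lead times. In period $t$, the shortage cost rate is $b_t$ and the holding cost rate at stage $j$ is $h_t^j$.

Let $\Theta$ be the set of positive cost vectors $\theta=(b_t,h_t^j)$. Under lost sales we also require $b_t+h_t^1>b_{t+1}$, so that refusing a sale is never profitable.

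**Corollary 1.** *Fix such a system and any demand distributions with finite means. For almost every $\theta\in\Theta$, the excess cost of using $G$ is $O(\|F-G\|^2)$ as $\|F-G\|\to0$. In particular, the empirical policy has excess cost $O_{\mathbb P}(1/n)$. Under backorders, the same holds for almost every time-homogeneous cost vector.*

The benchmark here is the optimal policy among all policies. For lost sales with lead times, the corollary makes no claim about the null set of time-homogeneous cost vectors.

## 6. Numerical Evidence

We ran no new simulations. Table 1 rescales the results in Table 2 of Cooper and Rangarajan (2012), where $\tau=5$ and $\lambda=10/11$. The parameter $k$ is the variance-to-mean ratio of negative binomial demand.

**Table 1.** Reported mean relative excess cost, multiplied by $n$.

| | Poisson | $k=2$ | $k=4$ | $k=8$ | $k=16$ | $k=32$ | $k=64$ |
|---|---|---|---|---|---|---|---|
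| $n=5$ | 1.23 | 1.27 | 1.24 | 1.19 | 1.16 | 1.25 | 1.38 |
| $n=20$ | 1.30 | 1.50 | 1.47 | 1.43 | 1.40 | 1.36 | 1.27 |
| $n=100$ | 1.22 | 1.80 | 1.62 | 1.69 | 1.66 | 1.64 | 1.39 |

The entries are consistent with a $1/n$ law that is insensitive to the distribution. Our theorems do not identify the constant at this particular price. For $\tau=5$, however, (7) guarantees an averaged relative error of at most 10% from 299 records per period.

The same paper reports much faster convergence for two-point demand. With finite supports, $v$ is piecewise linear, so $\mu$ consists of finitely many atoms. By (4), the policy is exactly optimal as soon as $[\lambda-\gamma,\lambda+\gamma]$ lies in $(0,1)$ and contains none of them.

## 7. Conclusion

For submodular MDPs, the empirical method has excess cost of order $1/n$ under every distribution and at almost every price. For the classical inventory model, we determined the optimal averaged rates in both the sample size and the horizon. The arguments do not cover fixed ordering costs, which violate (A1). We also leave open whether (8) extends to capacitated systems.

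## S-1. Proofs for §4

A *plan* $Y=(Y_1,\dots,Y_\tau)$ is a sequence of integrable decisions with almost surely finite cost, where $Y_t$ depends only on $Z_1,\dots,Z_{t-1}$. Write
$$J^\lambda(Y)=\mathrm E\,C^\lambda,\qquad W(Y)=\sum_t\mathrm E[w_t\cdot Y_t],\qquad \bar a=\sum_t\mathrm E\,a_t(Z_t).$$
By (A1), plans are closed under $\wedge$ and $\vee$, and $J^\lambda$ is submodular. Moreover,

$$J^{s}(Y)=J^\lambda(Y)+(s-\lambda)\big(\bar a-W(Y)\big).\tag{S-1}$$

**Lemma S-1.** *Let $U_t^G$ and $V_t^G$ solve (2) under $G$ at price $\lambda$, and let $\tilde Y$ be the plan generated by the corresponding rules. Put $e_t(y)=\int V_t^G(y,z)\,d(F_t-G_t)(z)$. Suppose that $\gamma<\gamma'<\min\{\lambda,1-\lambda\}$ and*

$$|e_t(y')-e_t(y)|\le\gamma\,w_t\cdot(y'-y)\quad\text{for all }t\text{ and }y\le y'.\tag{S-2}$$

*Let $Y^-,Y^*,Y^+$ be any optimal plans under $F$ at prices $\lambda-\gamma'$, $\lambda$, $\lambda+\gamma'$. Then*

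(a) *$Y^-\le\tilde Y\le Y^+$ and $Y^-\le Y^*\le Y^+$ almost surely;*

(b) *$W(Y^+)-W(Y^-)\le\mu[\lambda-\gamma',\lambda+\gamma']$;*

(c) *$\Delta(\lambda,G)\le\gamma\,\mu[\lambda-\gamma,\lambda+\gamma]$.*

*Proof.* Let $v^G$ be the optimal cost under $G$. For any plan $Y$, consider

$$\big[c_0(Y_1)+U_1^G(Y_1)-v^G\big]+\sum_{t=1}^\tau\big[c_t(Y_t,Y_{t+1},Z_t)+U_{t+1}^G(Y_{t+1})-V_t^G(Y_t,Z_t)\big].$$

Each bracket is nonnegative, and all vanish when $Y=\tilde Y$. Since $Z_t$ is independent of $Y_t$,

$$\mathrm E\big[U_t^G(Y_t)-V_t^G(Y_t,Z_t)\big]=\lambda\int a_t\,dG_t-\mathrm E\big[\lambda w_t\cdot Y_t+e_t(Y_t)\big].$$

The expected sum of the brackets is therefore $J^\lambda(Y)-e(Y)$ plus a constant, where $e(Y)=\sum_t\mathrm E\,e_t(Y_t)$. Hence

$$\tilde Y\text{ minimizes }J^\lambda-e\text{ over all plans.}\tag{S-3}$$

Let $D=\sum_t\mathrm E[w_t\cdot(\tilde Y_t-Y_t^+)^+]$. Then

$$\gamma'D\le J^\lambda(\tilde Y\vee Y^+)-J^\lambda(Y^+)\le J^\lambda(\tilde Y)-J^\lambda(\tilde Y\wedge Y^+)\le\gamma D.$$

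The first inequality uses (S-1) and the optimality of $Y^+$. The second is submodularity. The third uses (S-2) and (S-3). Thus $D=0$, and so $\tilde Y\le Y^+$. Exchanging the roles of $\wedge$ and $\vee$ gives $Y^-\le\tilde Y$. The same argument with $e=0$ applies to $Y^*$. This proves (a).

By (S-1), $\bar a-W(Y^\pm)$ is a supergradient of $v$ at $\lambda\pm\gamma'$. This proves (b).

Finally, apply (S-2) between $\tilde Y\wedge Y^*$ and each of $\tilde Y$ and $Y^*$. With (S-3) and (a), we get

$$\Delta(\lambda,G)\le e(\tilde Y)-e(Y^*)\le\gamma\sum_t\mathrm E\big[w_t\cdot|\tilde Y_t-Y^*_t|\big]\le\gamma\big(W(Y^+)-W(Y^-)\big).$$

Use (b) and let $\gamma'\downarrow\gamma$. ∎

**Lemma S-2.** *For $\lambda\in I_\kappa$, we have $\mu(I_{2\kappa})\le2\kappa^2v(\lambda)$. Also, $\int s(1-s)\,\mu(ds)\le2\int_0^1v(\lambda)\,d\lambda$.*

*Proof.* A nonnegative concave function on $(0,1)$ has the representation

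$$v(\lambda)=(1-\lambda)v(0+)+\lambda v(1-)+\int\min\{s,\lambda\}\,(1-\max\{s,\lambda\})\,\mu(ds).$$

The first two terms are nonnegative. The kernel is at least $1/(2\kappa^2)$ when $s\in I_{2\kappa}$ and $\lambda\in I_\kappa$. Its integral over $\lambda\in[0,1]$ is $s(1-s)/2$. ∎

**Proof of Theorem 1.** Integration by parts bounds $|\int f\,d(F_t-G_t)|$ by $\|F-G\|$ times the total variation of $f$. So (S-2) holds, and Lemma S-1(c) gives part 1.

For part 2, let $M=\mu(I_{2\kappa})$. If $M=0$, then (4) already gives (5). Otherwise define

$$\Lambda=\big\{\lambda\in I_\kappa:\ \mu[\lambda-r,\lambda+r]>4rM/\alpha\text{ for some }r\in(0,1/(2\kappa)]\big\}.$$

For a finite measure $\nu$ on the line, the Hardy–Littlewood inequality says that the set where $\sup_r\nu[\lambda-r,\lambda+r]/(2r)>A$ has Lebesgue measure at most $2\nu(\mathbb R)/A$. Apply it to the restriction of $\mu$ to $I_{2\kappa}$, with $A=2M/\alpha$. It shows that $\Lambda$ has measure at most $\alpha$. For $\lambda\in I_\kappa\setminus\Lambda$, (4) gives $\Delta\le4\gamma^2M/\alpha$, and Lemma S-2 yields (5).

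Massart (1990) proves that $\mathbb P[\sup_z|\hat F_t(z)-F_t(z)|>r]\le2e^{-2n_tr^2}$. By a union bound, the stated sample sizes ensure $\gamma^2\le\alpha\epsilon/(8\kappa^2)$ with probability at least $1-\delta$. On that event $\gamma\le1/(2\kappa)$, and (5) completes part 2.

For a locally finite measure, the set where $\limsup_{r\downarrow0}r^{-s}\mu[\lambda-r,\lambda+r]=\infty$ has $s$-dimensional Hausdorff measure zero (Mattila 1995, Theorem 6.9). Part 3 follows from (4), because $\gamma=O_{\mathbb P}(n^{-1/2})$. ∎

**Proof of Theorem 2.** Add the actual disturbance to the data by setting $\bar F_t=(n\hat F_t+\delta_{Z_t})/(n+1)$, where $\delta_z$ is the point mass at $z$. Let $\bar v$ and $\bar\mu$ be the optimal cost and curvature measure under $\bar F$. We use two facts.

First, by exchangeability and independence across periods, the conditional law of $(Z_1,\dots,Z_\tau)$ given $\bar F$ is $\bar F_1\times\cdots\times\bar F_\tau$. Second, $\mathbb E\,\bar v(\lambda)\le v(\lambda)$, because the cost under $\bar F$ of the $F$-optimal rules has expectation $v(\lambda)$.

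Since $\bar F_t-\hat F_t=(\delta_{Z_t}-\hat F_t)/(n+1)$, condition (S-2) holds for the pair $(\bar F,\hat F)$ with $\gamma=\zeta/(n+1)$. Choose optimal plans $Y^-,Y^*,Y^+$ under $\bar F$ as functions of $\bar F$ alone. The product law under $\bar F$ has finite support. The ordering in Lemma S-1(a) therefore holds on every path of that support, including the actual path $(Z_1,\dots,Z_\tau)$.

On the actual path, the empirical policy consequently costs at most the cost of $Y^*$ plus $\rho\sum_tw_t\cdot(Y_t^+-Y_t^-)$. Take expectations, condition on $\bar F$ on the right side, use Lemma S-1(b), and let $\gamma'\downarrow\gamma$. The limit is justified by Lemma S-2 and dominated convergence. We obtain

$$\mathbb E\,\Delta(\lambda,\hat F)\le\rho\,\mathbb E\,\bar\mu[\lambda-\gamma,\lambda+\gamma].$$

The integral of the right side over $I_\kappa$ is at most $2\gamma\rho\,\mathbb E\,\bar\mu(I_{2\kappa})$. By Lemma S-2 and the second fact, this is at most $4\kappa^2\gamma\rho\,v(\lambda_0)$ for every $\lambda_0\in I_\kappa$. ∎

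## S-2. Proofs for §5

### S-2.1. The Relative Guarantee

**Proof of Lemma 1.** Set $c_t(y,y',z)=(y-z)^+$ when $\phi(y-z)\le y'\le\phi(y-z)+\bar q_{t+1}$, and $+\infty$ otherwise. The constraint is omitted for $t=\tau$. Let $c_0$ be zero on $[x_1,x_1+\bar q_1]$ and $+\infty$ elsewhere. Since $\phi$ is nondecreasing, the feasible sets are sublattices, and (A1) holds. Condition (A2) and the value $\rho=1$ are immediate.

We have $V_t(y,z)=\Psi_t(y-z)$, where

$$\Psi_t(u)=u^++\min_{0\le q\le\bar q_{t+1}}U_{t+1}(\phi(u)+q).$$

By backward induction, the slopes of $U_{t+1}$ lie in $[-\lambda(\tau-t),(1-\lambda)(\tau-t)]$. The slopes of $\Psi_t$ then lie in an interval of length at most $\tau$. These Lipschitz bounds and the inequality $U_t(y)\ge(1-\lambda)\mathrm E(y-Z_t)^+$ give (A3).

Under backorders, $\Psi_t$ is convex by induction. Under lost sales, suppose $U_{t+1}$ is convex with slopes at least $-\lambda$. Then $\Psi_t$ is a convex nondecreasing function of $u^+$, so it is convex, and $U_t$ has the same two properties as $U_{t+1}$. In both cases (3) is monotone in $z$, with total variation at most $\tau(y'-y)$. ∎

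**Proof of Theorem 3, part 1.** We continue with the notation from the proof of Theorem 2. Let $H(Y)$ and $B(Y)$ be the expected totals of $(Y_t-Z_t)^+$ and $(Z_t-Y_t)^+$ under $\bar F$.

For a plan that is optimal at price $s$, the number $g=B-H$ is a supergradient of $\bar v$. Moreover, $H=\bar v(s)-sg$ and $B=\bar v(s)+(1-s)g$. As measures,
$$d(\bar v-s\bar v')=s\,d\bar\mu,\qquad d\big(\bar v+(1-s)\bar v'\big)=-(1-s)\,d\bar\mu.$$

By the ordering on the actual path, the empirical policy's expected cost is at most $\mathbb E[(1-\lambda)H(Y^+)+\lambda B(Y^-)]$. Subtract $\mathbb E[(1-\lambda)H(Y^*)+\lambda B(Y^*)]$, which is at most $v(\lambda)$, and let $\gamma'\downarrow\gamma$. This gives

$$\mathbb E\,\Delta(\lambda,\hat F)\le\mathbb E\Big[(1-\lambda)\int_{[\lambda,\lambda+\gamma]}s\,d\bar\mu+\lambda\int_{[\lambda-\gamma,\lambda]}(1-s)\,d\bar\mu\Big].$$

Integrate over $\lambda\in[2\gamma,1-2\gamma]$. Only $s\in[\gamma,1-\gamma]$ contributes, and for such $s$,

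$$\int_{s-\gamma}^s(1-\lambda)\,d\lambda\le\tfrac32\gamma(1-s),\qquad\int_s^{s+\gamma}\lambda\,d\lambda\le\tfrac32\gamma s.$$

The integral is thus at most $3\gamma\,\mathbb E\int s(1-s)\,d\bar\mu$. By Lemma S-2 and $\mathbb E\,\bar v\le v$, this is at most $6\gamma\int_0^1v$. ∎

### S-2.2. The Guarantee That Is Uniform in the Horizon

Fix $y\ge0$. For $t\le s\le\tau+1$, let $X_s=y-Z_t-\cdots-Z_{s-1}$. This is the position at time $s$ of a unit stocked at height $y$ in period $t$. Define

$$N_t=\#\{s\in\{t,\dots,\tau+1\}:X_s\ge0\},\quad K_t=\mathrm EN_t,\quad Q_t=\mathrm E(N_t-1)^2,\quad P(t,s)=\mathrm P(N_t>s-t).$$

Then $K_t=\sum_{s\ge t}P(t,s)$. Demands are independent and nonnegative, so

$$P(t,s)\le P(t,r)\,P(r,s)\qquad(t\le r\le s).\tag{S-4}$$

A single $N_t$ can have a very heavy tail. The next lemma limits how often that can happen.

**Lemma S-3.** (a) *$\sum_{t=1}^\tau Q_t/K_t^2\le2\tau$.*

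(b) *Let $k\ge1$ be an integer, let $d_t=\mathrm P(N_t\le k)$, and let $f\ge0$ be nonincreasing on $[0,1]$. For every $s\le\tau+1$,*
$$\sum_{t<s}d_t\,P(t,s)\,f(P(t,s))\le2k\int_0^1f(x)\,dx.$$

*Proof.* (a) We have $Q_t\le2\sum_{r>t}\sum_{s\ge r}P(t,s)$. Fix $r\in\{2,\dots,\tau+1\}$ and put $\sigma_t=\sum_{s\ge r}P(t,s)$. It suffices to show that $\sum_{t<r}\sigma_t/K_t^2\le1$, and we may discard terms with $\sigma_t=0$.

By (S-4), $P(t,s)\ge\sigma_t/\sigma_s$ for $t\le s<r$. Therefore

$$K_t=\sigma_t+\sum_{s=t}^{r-1}P(t,s)\ge\sigma_tA_t,\qquad\text{where }A_t=1+\sum_{s=t}^{r-1}\frac1{\sigma_s}.$$

It follows that
$$\frac{\sigma_t}{K_t^2}\le\frac{A_t-A_{t+1}}{A_t^2}\le\frac1{A_{t+1}}-\frac1{A_t}.$$
The sum telescopes, and $A_r=1$.

(b) Write $p_t=P(t,s)$. If $t+k\le s$, then (S-4) gives $p_t\le(1-d_t)p_{t+k}$, and hence $(1+d_t)p_t\le p_{t+k}$. Within a residue class of $t$ modulo $k$, the intervals $[p_t,(1+d_t)p_t)$ are thus disjoint subsets of $[0,2]$. On the interval with index $t$ we have $f(x/2)\ge f(p_t)$. Each class therefore contributes at most $\int_0^2f(x/2)\,dx$. ∎

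Let $h=1-\lambda$, and let $u_t$ be the right derivative of $U_t$. Under either backorders or lost sales,

$$u_s(x)=h-1+\int g_{s+1}(x-z)\,dF_s(z),\qquad g_s(x)=1\{x\ge0\}\big(1+u_s(x)^+\big),\tag{S-5}$$

with $u_{\tau+1}=0$. We use this recursion to define $u_s$ for all $h\in[0,1]$. Hats denote the same quantities under $\hat F$, and $\hat{\mathrm E}$ is expectation under $\hat F_1\times\cdots\times\hat F_\tau$.

At $h=0$, induction gives $u_s=F_s-1\le0$ for $s\le\tau$, and $g_s(x)=1\{x\ge0\}$. Let a dot denote the right derivative in $h$. Then $\dot g_{\tau+1}=0$ and

$$\dot u_s=1+m_s,\qquad m_s(x)=\int\dot g_{s+1}(x-z)\,dF_s(z),\qquad0\le\dot g_s(x)\le1\{x\ge0\}\big(1+m_s(x)\big).\tag{S-6}$$

By induction, $m_s(x)$ is at most the expected number of $r>s$ with $X_r\ge0$, given $X_s=x$. Likewise, $g_s(x)$ is at least $h$ times the expected number of such $r\ge s$; this uses $g_s\ge1+u_s$ on $[0,\infty)$. Consequently,

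$$1\le\dot u_t(y)\le K_t,\qquad hK_t-1\le u_t(y)\le hK_t.\tag{S-7}$$

We treat the ranges $hK_t\le4$ and $hK_t>4$ separately.

**Lemma S-4.** *Let $S_t$ be the supremum of $|\hat u_t(y)-u_t(y)|$ over $h\in[0,1]$ with $hK_t\le4$. Then*
$$\mathbb ES_t^2\le\frac8n\Big(1+\frac{16Q_t}{K_t^2}\Big).$$

*Proof.* Put $\xi_s(x;h)=\int g_{s+1}(x-z)\,d(\hat F_s-F_s)(z)$. We can write $\hat g_s-g_s=\omega_s\cdot(\hat u_s-u_s)$ for a function $\omega_s$ with values in $[0,1]$. Iterating (S-5) gives

$$\hat u_t(y)-u_t(y)=\hat{\mathrm E}\sum_{s=t}^\tau\xi_s(X_s;h)\prod_{r=t+1}^s\omega_r(X_r).$$

The products start at 1 and are nonnegative and nonincreasing in $s$. Let $M_k(h)=\sum_{s=t}^k\xi_s(X_s;h)$. Summation by parts bounds the absolute value of the sum by $\max_k|M_k(h)|$. Hence

$$S_t\le\hat{\mathrm E}\Big[\max_k|M_k(0)|+\int_0^{\min\{1,4/K_t\}}\max_k|\dot M_k(h)|\,dh\Big].\tag{S-8}$$

Consider the joint law of the data and a path drawn from $\hat F$. Under this law, the path has the same distribution as a path drawn from $F$. Also, $X_s$ depends only on the records and draws of periods before $s$, and $g_{s+1}$ does not depend on the data. Thus $M_k(0)$ and $\dot M_k(h)$ are martingales when the records and draws are revealed period by period. Their variances satisfy

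$$n\,\mathbb EM_\tau(0)^2=\sum_{s=t}^\tau\mathrm E\big[F_s(X_s)(1-F_s(X_s))\big]\le\sum_{s=t}^\tau\mathrm P(X_s\ge0>X_{s+1})\le1$$

and, by (S-6),

$$\begin{aligned}n\,\mathbb E\dot M_\tau(h)^2&=\sum_{s=t}^\tau\mathrm E\big[\dot g_{s+1}(X_{s+1})^2-m_s(X_s)^2\big]\le\sum_{s=t+1}^\tau\mathrm E\big[1\{X_s\ge0\}(1+2m_s(X_s))\big]\\&\le\mathrm E\sum_{j=1}^{N_t-1}\big(1+2(N_t-1-j)\big)=Q_t.\end{aligned}$$

Apply Jensen's inequality, Minkowski's inequality, and Doob's inequality $\mathbb E\max_kM_k^2\le4\,\mathbb EM_\tau^2$ to (S-8). We obtain $(\mathbb ES_t^2)^{1/2}\le2n^{-1/2}(1+4\sqrt{Q_t}/K_t)$, which implies the claim. ∎

**Lemma S-5.** *For every $h\in(0,1)$,*
$$\sum_{t:\,hK_t>4}hK_t\,\mathbb P[\hat K_t\le1/h]\le\frac{512\,\tau}n.$$

*Proof.* A product-empirical mean is an average of ordinary means of $n$ independent paths, obtained by permuting each period's records. By Jensen's inequality, it obeys the usual variance and Chernoff bounds for such means (Hoeffding 1963, §5). In particular, for a $[0,1]$-valued function with mean $p$, its empirical mean has variance at most $p/n$, and is at most $p/2$ with probability at most $e^{-np/8}$.

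Fix $t$ with $hK_t>4$. Let $j$ be the least integer with $\mathrm E\min\{N_t,j\}\ge2/h$. Then $j\ge2$ and $\mathrm E\min\{N_t,j-1\}<K_t/2$, so

$$K_t\le2\sum_{s\ge t+j-1}P(t,s).\tag{S-9}$$

Let $p=\mathrm E\min\{N_t,j\}/j$. Every term $P(t,s)$ in (S-9) is at most $p$. If $\hat K_t\le1/h$, the empirical mean of $\min\{N_t,j\}/j$ is at most $p/2$. This has probability at most $e^{-np/8}$.

Next let $k=\lfloor4/h\rfloor$ and $d_t=\mathrm P(N_t\le k)$. If $\hat K_t\le1/h$, Markov's inequality gives $\hat d_t\ge3/4$. When $d_t<1/2$, this has probability at most $16d_t/n$ by Chebyshev's inequality.

Use the first estimate when $d_t\ge1/2$ and the second otherwise. In both cases,

$$\mathbb P[\hat K_t\le1/h]\le d_tf(p),\qquad\text{where } f(x)=2e^{-nx/8}+16/n.$$

The function $f$ is nonincreasing, and $\int_0^1f\le32/n$. By (S-9) and Lemma S-3(b), the sum in the statement is at most

$$2h\sum_{s=2}^{\tau+1}\sum_{t<s}d_t\,P(t,s)\,f(P(t,s))\le2h\cdot\tau\cdot2k\cdot\frac{32}n\le\frac{512\,\tau}n.\qquad∎$$

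**Proof of Theorem 3, part 2.** Let $y_t^*$ and $\hat y_t$ be the true and empirical base-stock levels. They minimize $U_t$ and $\hat U_t$ respectively, and by (S-5) they lie in $[0,\beta]$.

The excess cost is the expected sum over $t$ of $U_t(x_t\vee\hat y_t)-U_t(x_t\vee y_t^*)$, where $x_t$ is the inventory under the empirical policy. By convexity, each term is at most $U_t(\hat y_t)-U_t(y_t^*)$. Between the two levels we have $u_t\hat u_t\le0$. Therefore

$$\sup_{x_1}\Delta(\lambda,\hat F)\le\int_0^\beta\sum_{t=1}^\tau|u_t(y)|\,1\{u_t(y)\hat u_t(y)\le0\}\,dy.$$

Fix $y$, integrate the summands over $h\in(0,1)$, and take expectations.

In the range $hK_t\le4$, the indicator forces $|u_t(y)|\le S_t$. Since $\dot u_t\ge1$, the integral over this range is at most $\int_{-S_t}^{S_t}|u|\,du=S_t^2$. By Lemmas S-3(a) and S-4, these terms have expected sum at most $8(\tau+32\tau)/n=264\tau/n$.

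In the range $hK_t>4$, (S-7) gives $0<u_t(y)\le hK_t$. The indicator then forces $\hat u_t(y)\le0$. By the empirical version of (S-7), this implies $\hat K_t\le1/h$. Lemma S-5 bounds the total contribution of this range by $512\tau/n$.

Integrating over $y\in[0,\beta]$ gives at most $776\,\beta\tau/n$. ∎

### S-2.3. Lower Bounds

**Proof of Theorem 4.** For part 1, let $Z_1$ be 0 with probability $p$ and 1 otherwise. Let all later demands be zero. If the first order, truncated at 1, is $y$, the expected cost is at least

$$y\,p\tau(1-\lambda)+(1-y)(1-p)\lambda.$$

This bound is attainable for $y\in[0,1]$, so its minimum is $v(\lambda)\le1$. Its slope in $y$ is $(p\tau+1-p)(\nu-\lambda)$, where $\nu=p\tau/(p\tau+1-p)$. Note that $p\tau+1-p\ge1$.

Put $\eta=\min\{1,\sqrt{\tau/n}\}/8$. Choose $p_0$ and $p_1$ so that the corresponding values of $\nu$ are $\nu_0=1/2$ and $\nu_1=1/2+\eta$. The odds $p_i/(1-p_i)$ equal $\nu_i/(\tau(1-\nu_i))$, and hence $p_1-p_0\le8\eta(1-p_0)/\tau$. The relative entropy between the two laws of the data is at most

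$$\frac{n(p_1-p_0)^2}{p_0(1-p_0)}\le\frac{64n\eta^2}{\tau}\le1.$$

By Pinsker's inequality, their total variation distance is below $3/4$.

For $\lambda\in[\nu_0,\nu_1]$, the excess cost is at least $(1-y)(\lambda-\nu_0)$ under $p_0$ and at least $y(\nu_1-\lambda)$ under $p_1$. The two expected excess costs therefore sum to at least $\min\{\lambda-\nu_0,\nu_1-\lambda\}/4$. Integrating over $\lambda$ and averaging over the two instances gives $\eta^2/32$. This proves part 1.

For part 2, we use alternating reset periods, as in Qin et al. (2026). Demand in each even period is $\beta$. For each odd period, choose independently and with equal probabilities one of the two instances above for $\tau=1$, scaled by $\beta$.

An optimal policy incurs no cost in even periods and starts each odd period empty. The excess cost of any policy is thus at least the sum of its newsvendor excess costs in the odd periods. Records and demands from other periods carry no information about a given period's instance. Each odd period therefore contributes at least $\beta/(2048n)$ on average, and there are at least $\tau/2$ such periods. ∎

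### S-2.4. Serial Systems

**Proof of Corollary 1.** *Formulation.* Let $y^0$ be the cumulative demand accepted before the current period, with $y_1^0=0$. For $j\ge1$, let $y^j$ be the cumulative stock that has reached stage $j$ or a stage downstream of it, including initial stock. Take $\mathscr Y_t=\{y:y^1\le\cdots\le y^m\}$.

After demand $z$, the state $x$ has $x^0=y^0+z$ and $x^j=y^j$ for $j\ge1$. With $x^{m+1}=\infty$, the next decision satisfies
$$x^j\le y'^j\le\min\{x^{j+1},\,x^j+\bar q_t^j\},$$
or $y'^j=x^{j+1}$ for an automatic transfer. The stock at stage $j\ge2$ is $x^j-x^{j-1}$.

Under backorders, $y'^0=x^0$, and the shortage and leftover are $(x^0-x^1)^+$ and $(x^1-x^0)^+$. Under lost sales, we use these expressions in period $\tau$. In earlier periods we allow $y'^0\le\min\{x^0,x^1\}$, with shortage $x^0-y'^0$ and leftover $x^1-y'^0$. Raising $y'^0$, with later decisions fixed, saves $b_t+h_t^1$ per unit and costs at most $b_{t+1}$ per unit. So every optimal rule, under any demand laws, sets $y'^0=\min\{x^0,x^1\}$ and follows the actual lost-sales dynamics.

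Every constraint bounds a difference of two coordinates of $(x,y')$, and every cost term is a convex function of such a difference. Hence (A1) holds.

*The price.* Let $D_t=z_1+\cdots+z_t$ and $L=\sum_t\sum_{j=0}^m(D_t-x_t^j)$. Then $L=\sum_t(a_t(z_t)-\mathbf 1\cdot y_t)$ for linear functions $a_t$.

The quantity $D_t-x_t^0$ is zero under backorders and is the sum of earlier shortages under lost sales. Also, $x_t^0-x_t^1$ is the shortage minus the leftover. So $L$ is the path cost under a fixed signed cost vector $\theta^\circ$, which is time-homogeneous under backorders.

Given $\theta\in\Theta$, choose $\eta>0$ so that $\theta+\eta(\lambda-\tfrac12)\theta^\circ\in\Theta$ for all $\lambda\in[0,1]$. This family has the form (1) with $w_t=\eta\mathbf 1$, and it satisfies (A2). Writing the cost in this form changes each cost-to-go only by an affine function of the current state, so the optimal rules are unchanged.

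*Marginal costs.* We have $V_t(y,z)=\Psi_t(x)$, where $\Psi_t$ is convex and submodular. Both properties are preserved by expectation and by partial minimization (Topkis 1998, Theorem 2.7.6).

Suppose $y'$ is feasible from $x$ and $y''$ is feasible from $\tilde x$, and let $r=\|x-\tilde x\|_\infty$. The feasible pairs form a lattice that is invariant under adding a common constant to all coordinates. Hence $(y''\vee(y'-r\mathbf 1))\wedge(y'+r\mathbf 1)$ is feasible from $\tilde x$ and lies within $r$ of $y'$. By induction, $\Psi_t$ has a Lipschitz constant $\ell$ in the maximum norm that does not depend on the demand laws or on $\lambda$. Together with the positive holding costs, this gives (A3).

To bound (3), first raise coordinate 0 and then raise the others. The first increment is nondecreasing in $z$ by convexity. The second is nonincreasing in $z$ by submodularity. Each is at most $\ell\|y'-y\|_\infty$ in absolute value. Thus Theorem 1 applies with $\zeta=4\ell/\eta$.

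*Conclusion.* The optimal cost is concave in $\theta$. By Alexandrov's theorem, it has a second-order Taylor expansion at almost every $\theta$ (Evans and Gariepy 1992, §6.4). At such a point,

$$\gamma\,\mu[\tfrac12-\gamma,\tfrac12+\gamma]\le2v(\tfrac12)-v(\tfrac12-2\gamma)-v(\tfrac12+2\gamma)=O(\gamma^2),$$

and (4) gives the result. Under backorders, the same argument applies within the subspace of time-homogeneous cost vectors, because that subspace contains $\theta^\circ$. ∎
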